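# A Perry-type derivative-free projection method for monotone equations that need not have a solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theorem of Koorapetse, Kaelo and Kooepile-Reikeletseng for monotone equations $F(x)=0$, $x\in\Omega$, assumes that $F$ is Lipschitz continuous and that a solution exists. After capping their search direction and using a classical line search, we relax the first assumption to uniform continuity and remove the second. If $\Omega=\mathbb R^n$, or more generally if $-F$ points into $\Omega$, then $\liminf\|F(x_k)\|=0$ if and only if $\inf_\Omega\|F\|=0$. For a general closed convex $\Omega$ we give a sufficient condition whose growth order is optimal and, for Lipschitz maps, a necessary and sufficient condition for the mean square residual to vanish. We also find a complexity threshold. Suppose that $F$ is $L$-Lipschitz and that some feasible point within distance $R$ of the start has residual at most $\delta$, where $0<\delta\le LR/4$. Then every residual above $2\sqrt{LR\delta}+2\delta$ can be reached with a number of evaluations independent of $n$, while residuals below $2\sqrt{LR\delta}-2\delta$ require exponentially many in the worst case.

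**Mathematics Subject Classification.** 65K10, 65H10, 47H05, 90C60.

**Keywords.** Derivative-free, nonlinear monotone equations, Perry-type direction, projection technique, inconsistent problems.

## 1. Introduction

We study derivative-free projection methods for the system

$$F(x)=0,\qquad x\in\Omega. \tag{1.1}$$

Here $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex, and the continuous map $F:\mathbb R^n\to\mathbb R^n$ is monotone, that is, $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$. The solution set $\Omega^*$ is allowed to be empty. For example, the gradient of the logistic loss on strictly separable data takes arbitrarily small values but has no zero. Likewise, a small error in the data of a solvable system can move all its zeros out of $\Omega$.

Write $F_k=F(x_k)$, and let $P_\Omega$ be the Euclidean projection onto $\Omega$. Following Solodov and Svaiter [13], a projection method finds a trial point $z_k=x_k+\alpha_kd_k$ by a line search and then sets

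$$x_{k+1}=P_\Omega[x_k-\theta_kF(z_k)],\qquad \theta_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}. \tag{1.2}$$

Koorapetse, Kaelo and Kooepile-Reikeletseng [6] built $d_k$ from Perry's conjugate gradient parameter [12]. Their main result [6, Theorem 3.6] is that

$$\liminf_{k\to\infty}\|F_k\|=0 \tag{1.3}$$

when $F$ is monotone and Lipschitz continuous and $\Omega^*\ne\emptyset$.

Later work has concentrated on the regularity of $F$. Hamiss *et al.* [4] obtain (1.3) for a Perry-type method without Lipschitz continuity. Yoon *et al.* [15] give rates for the unconstrained step (1.2) under Hölder and $(L_0,L_1)$-Lipschitz conditions. Both papers assume that a solution exists, as does every proof of (1.3) for such methods that we know of, since the proofs track the distance to a solution. For the related hybrid proximal method, the iterates are known to be unbounded when there is no solution [14], which does not decide whether (1.3) holds.

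Unsolvable problems are better understood for iterations of a fixed nonexpansive map; see Pazy [11], Bruck and Reich [2], and Park and Ryu [10]. In particular, for $\Omega=\mathbb R^n$ the proximal point method, which solves a nonlinear system at each step, drives the residual to $\inf\|F\|$. Compositions of two resolvents were studied by Bauschke *et al.* [1]. This theory does not cover (1.2), whose step depends on the history and on a line search, and need not be nonexpansive.

We prove the following results, none of which assumes $\Omega^*\neq\emptyset$.

- Let $F$ be uniformly continuous, and let $\Omega=\mathbb R^n$ or let $-F$ point into $\Omega$. For a slight modification of the method of [6], the obviously necessary condition $\inf_\Omega\|F\|=0$ is also sufficient for (1.3). The same holds for affine $F$ and any $\Omega$ (Theorem 3.6).
- For uniformly continuous $F$ and any $\Omega$, the condition $\inf_{u\in\Omega}(1+\|u\|)\|F(u)\|=0$ is sufficient, and no sublinear weight can replace $1+\|u\|$. For Lipschitz $F$ we characterize when the mean square residual tends to zero (Theorem 3.6 and Example 5.1).
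- For Lipschitz $F$ and $\Omega=\mathbb R^n$, the unmodified method of [6] stops for every positive tolerance if and only if $\inf\|F\|=0$ (Corollary 3.8).
- For $L$-Lipschitz problems having a feasible point of residual at most $\delta\le LR/4$ within distance $R$, the worst-case cost changes from dimension-free to exponential at the residual $2\sqrt{LR\delta}$, up to $\pm2\delta$. The lower bound holds for all methods that use values of $F$, including randomized ones (Theorem 5.2).

Section 2 describes the method. Global convergence is proved in Section 3 and rates in Section 4. Section 5 deals with sharpness, and Section 6 concludes.

## 2. Motivation and the algorithm

We first recall the direction of [6]. Fix $\kappa\in(0,1]$ and $\phi>0$, and put

$$s_k=z_k-x_k,\qquad y_k=F(z_k)-F_k,\qquad w_k=y_k+(\phi+\|F_k\|)s_k .$$

For $k\ge1$, let $\lambda_k$ equal $\|s_{k-1}\|^2/s_{k-1}^T(y_{k-1}+\phi s_{k-1})$ if this number lies in $[\kappa,1]$, and let $\lambda_k=1$ otherwise. Define

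$$\beta_k=\frac{F_k^T(\lambda_kw_{k-1}-s_{k-1})}{w_{k-1}^Td_{k-1}},\qquad q_k=\beta_k\Big(d_{k-1}-\frac{F_k^Td_{k-1}}{\|F_k\|^2}F_k\Big),$$

with $\lambda_0=1$ and $q_0=0$. The direction of [6] is $-\lambda_kF_k+q_k$. Its step length is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$, where $\rho\in(0,1)$, such that

$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\,\|d_k\|^2. \tag{2.1}$$

To see where solvability is used, write

$$f_k=F(z_k),\qquad t_k=\theta_k\|f_k\|.$$

Since $P_\Omega$ is nonexpansive, (1.2) gives, for every $p\in\Omega$,

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-t_k^2+2\theta_kf_k^T(p-z_k). \tag{2.2}$$

By monotonicity, the last term is at most $2\theta_k\|F(p)\|\,\|p-z_k\|$, which vanishes when $p$ is a solution. In an unsolvable problem, however, feasible points whose residuals tend to zero escape to infinity, and this product need not be small.

Our remedy is to let $p$ move. The resolvent $(I+F)^{-1}$ is everywhere defined and nonexpansive [8]. Given $u_0\in\Omega$, define the *reference sequence*

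$$v_j=(I+F)^{-1}(u_j),\qquad g_j=F(v_j)=u_j-v_j,\qquad u_{j+1}=P_\Omega[v_j]. \tag{2.3}$$

This is the alternating resolvent iteration of [1]. It is used only in the proofs and is never computed.

We make two changes to the method. First, to handle non-Lipschitz maps, we cap the Perry term by a parameter $M\in(0,\infty]$:

$$d_k=-\lambda_kF_k+\min\Big\{1,\frac{M\|F_k\|}{\|q_k\|}\Big\}q_k, \tag{2.4}$$

where the last term is zero if $q_k=0$. The choice $M=\infty$ gives the direction of [6]. Second, (2.1) can accept an infeasible point at which $F$ is tiny, or even zero, so that (1.2) is undefined. We use instead the classical rule [16]

$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2. \tag{2.5}$$

**Algorithm 1.**

1. Choose $x_0\in\Omega$, $\sigma,\phi>0$, $\kappa\in(0,1]$, $\rho\in(0,1)$ and $M\in(0,\infty]$. Set $k=0$.
2. If $F_k=0$, stop. Otherwise compute $d_k$ by (2.4).
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ satisfying (2.5), and put $z_k=x_k+\alpha_kd_k$.
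4. Compute $x_{k+1}$ by (1.2), increase $k$ by one and return to Step 2.

## 3. Global convergence

If Algorithm 1 stops, it has found a solution. We therefore suppose that $F_k\ne0$ for all $k$, and we make the following assumption.

**Assumption 3.1.**

(i) *$F$ is monotone on $\mathbb R^n$.*

(ii) *$F$ is uniformly continuous on $\mathbb R^n$.*

(iii) *$M<\infty$, or $F$ is Lipschitz continuous.*

**Lemma 3.2.** *Under Assumption 3.1 there is $D\ge1$ such that*

$$F_k^Td_k=-\lambda_k\|F_k\|^2,\qquad \kappa\|F_k\|\le\|d_k\|\le D\|F_k\|. \tag{3.1}$$

*Proof.* The identity holds because $q_k$ is orthogonal to $F_k$, and it implies the lower bound. Put $m=\phi+\|F_{k-1}\|$. Monotonicity gives $w_{k-1}^Ts_{k-1}\ge m\|s_{k-1}\|^2>0$, so $\beta_k$ is well defined. If $M<\infty$, take $D=1+M$. If $F$ is $L$-Lipschitz, then $\|w_{k-1}\|\le(L+m)\|s_{k-1}\|$. As $s_{k-1}$ is a positive multiple of $d_{k-1}$,

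$$\|q_k\|\le\|F_k\|\frac{(\|w_{k-1}\|+\|s_{k-1}\|)\|s_{k-1}\|}{w_{k-1}^Ts_{k-1}}\le\Big(1+\frac{L+1}{\phi}\Big)\|F_k\|,$$

and we can take $D=2+(L+1)/\phi$. □

This proof uses neither the form of the line search nor boundedness of the iterates.

**Lemma 3.3.** *Under Assumption 3.1 the line search terminates, and*

$$t_k\le\|s_k\|\le\frac{\|f_k\|}{\sigma},\qquad 0<\theta_k\le\frac1\sigma,\qquad \theta_k\|f_k\|^2\le\|F_k\|^2. \tag{3.2}$$

*For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that*

$$\|F_k\|\ge\varepsilon\quad\Longrightarrow\quad t_k\ge c_\varepsilon\|F_k\|\ \text{ and }\ \theta_k\ge c_\varepsilon. \tag{3.3}$$

*If $F$ is $L$-Lipschitz, (3.3) also holds for $\varepsilon=0$, with $c_0$ depending only on $L$ and the parameters.*

*Proof.* Termination follows from continuity and $F_k^Td_k<0$. By (2.5), monotonicity and (3.1),

$$\sigma\|s_k\|^2\le-f_k^Ts_k\le-F_k^Ts_k=\alpha_k\lambda_k\|F_k\|^2\le\|F_k\|^2 .$$

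Since $-f_k^Ts_k=\theta_k\|f_k\|^2$, this and the Cauchy–Schwarz inequality give (3.2).

Put $\eta=\kappa\varepsilon/(2D)$. Subdividing segments and using uniform continuity, we find $L_\eta$ with

$$\|F(x)-F(y)\|\le\eta+L_\eta\|x-y\|\quad\text{for all }x,y.$$

In the Lipschitz case this holds with $\eta=0$ and $L_\eta=L$. Let $\|F_k\|\ge\varepsilon$. If $\alpha_k=1$, then $\|s_k\|\ge\kappa\|F_k\|$. Otherwise the step $s'=s_k/\rho$ was rejected, so

$$\kappa\|F_k\|^2\le(F(x_k+s')-F_k)^Td_k-F(x_k+s')^Td_k\le\big(\eta+(L_\eta+\sigma)\|s'\|\big)D\|F_k\|.$$

In both cases $\|s_k\|\ge a_1\|F_k\|$, where $a_1=\kappa\min\{1,\rho/(2D(L_\eta+\sigma))\}$. Also $\|f_k\|\le a_2\|F_k\|$, where $a_2=2+L_\eta D$. Since $\theta_k\|f_k\|^2\ge\sigma\|s_k\|^2$, we obtain (3.3) with $c_\varepsilon=\sigma a_1^2/a_2^2$. □

We now compare the iterates with (2.3). The two sequences have different step sizes, so we place them on a common time axis, a device familiar from nonlinear semigroup theory [5]. Put $\tau_k=\theta_0+\dots+\theta_{k-1}$. Let $x(\tau)$ be the piecewise linear path with $x(\tau_k)=x_k$. On $[\tau_k,\tau_{k+1})$ let $z(\tau),f(\tau),s(\tau)$ equal $z_k,f_k,s_k$. Similarly, let $u(\tau)$ be piecewise linear with $u(j)=u_j$, and let $v(\tau),g(\tau)$ equal $v_j,g_j$ on $[j,j+1)$. Both paths lie in $\Omega$.

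**Lemma 3.4.** *Let $F$ be continuous and monotone. Let $x_0\in\Omega$, and let $\{x_k\}$, $\{z_k\}$ be any sequences satisfying (1.2) with $\theta_k>0$. For $0\le T\le\tau_N$,*

$$\|x(T)-u(T)\|^2+\frac34\sum_{\tau_{k+1}\le T}t_k^2+\frac34\sum_{j+1\le T}\|g_j\|^2\le\|x_0-u_0\|^2+2\int_0^T\|g\|\big(\|f\|+2\|s\|\big)\,d\tau. \tag{3.4}$$

*Proof.* Fix $\tau\in(\tau_k,\tau_{k+1})$ and $p\in\Omega$. Put $r=\tau_{k+1}-\tau\le\theta_k$ and $h=(x_k-x_{k+1})/\theta_k$. Then $x'(\tau)=-h$ and $x(\tau)=x_{k+1}+rh$. The properties of $P_\Omega$ give $\|h\|\le\|f_k\|$ and $(h-f_k)^T(p-x_{k+1})\le0$. Hence

$$
\begin{aligned}
x'(\tau)^T(x(\tau)-p)&=h^T(p-x_{k+1})-r\|h\|^2\\
&\le f_k^T(p-x_{k+1})-r\|h\|^2\\
&=f_k^T(p-z_k)-\theta_k\big(\|f_k\|^2-f_k^Th\big)-r\|h\|^2\\
&\le f_k^T(p-z_k)-r\big(\|f_k\|^2-f_k^Th+\|h\|^2\big)\\
&\le f_k^T(p-z_k)-\tfrac34r\|f_k\|^2 .
\end{aligned}
$$

The third line uses $f_k^T(x_k-z_k)=\theta_k\|f_k\|^2$, and the fourth uses $\|f_k\|^2-f_k^Th\ge0$.

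The reference sequence satisfies $u_{j+1}=P_\Omega[u_j-g_j]$ and $g_j^T(u_j-v_j)=\|g_j\|^2$. The same computation therefore gives, for $\tau\in(j,j+1)$,

$$u'(\tau)^T(u(\tau)-p)\le g_j^T(p-v_j)-\tfrac34(j+1-\tau)\|g_j\|^2 .$$

Take $p=u(\tau)$ in the first inequality and $p=x(\tau)$ in the second, and add. The left sides sum to $\frac12\frac{d}{d\tau}\|x-u\|^2$. On the right, monotonicity gives

$$f^T(u-z)+g^T(x-v)=f^T(u-v)+g^T(x-z)-(f-g)^T(z-v)\le\|f\|\|u-v\|+\|g\|\|x-z\|.$$

Both $u_j$ and $u_{j+1}=P_\Omega[v_j]$ lie within $\|g_j\|$ of $v_j$, so $\|u-v\|\le\|g\|$. Moreover, $\|x(\tau)-z_k\|\le t_k+\|s_k\|\le2\|s_k\|$. Now integrate over $[0,T]$ and multiply by two. Each completed step contributes $-\frac34t_k^2$ or $-\frac34\|g_j\|^2$, and the corresponding terms of incomplete steps are nonpositive. □

Define

$$A_N=\sum_{k<N}\|F_k\|^2,\qquad B_m=\sum_{j<m}\|g_j\|^2 .$$

For Algorithm 1, (3.2) gives $\|s\|\le\|f\|/\sigma$ and $\int_0^{\tau_N}\|f\|^2d\tau\le A_N$. By the Cauchy–Schwarz inequality, the right side of (3.4) is then at most

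$$\|x_0-u_0\|^2+K\sqrt{A_NB_{\lceil T\rceil}},\qquad K=2+4/\sigma. \tag{3.5}$$

**Lemma 3.5.** *Under Assumption 3.1, for each $\varepsilon>0$ there is $C_\varepsilon$, independent of $N$, $x_0$ and $u_0$, such that*

$$A_N\le2N\varepsilon^2+C_\varepsilon\big(\|x_0-u_0\|^2+B_{\lceil N/\sigma\rceil}\big). \tag{3.6}$$

*If $F$ is Lipschitz, (3.6) also holds for $\varepsilon=0$, and there is $C$ such that, for all $m$,*

$$B_m\le C\big(\|x_0-u_0\|^2+A_{\lceil m/c_0\rceil}\big). \tag{3.7}$$

*Proof.* By (3.3), $t_k^2\ge c_\varepsilon^2(\|F_k\|^2-\varepsilon^2)$ for every $k$. Taking $T=\tau_N\le N/\sigma$ in (3.4) and (3.5), we get

$$\tfrac34c_\varepsilon^2(A_N-N\varepsilon^2)\le\|x_0-u_0\|^2+K\sqrt{A_NB_{\lceil N/\sigma\rceil}} .$$

The last term is at most $\frac38c_\varepsilon^2A_N+\frac{2K^2}{3c_\varepsilon^2}B_{\lceil N/\sigma\rceil}$, and (3.6) follows.

In the Lipschitz case let $N=\lceil m/c_0\rceil$, so that $\tau_N\ge m$. Taking $T=m$ gives $\frac34B_m\le\|x_0-u_0\|^2+K\sqrt{A_NB_m}$, and (3.7) follows in the same way. □

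We say that $-F$ *points into* $\Omega$ if $F(x)^T\nu\ge0$ for every $x\in\Omega$ and every $\nu$ in the normal cone of $\Omega$ at $x$. This always holds for $\Omega=\mathbb R^n$. For $\Omega=\mathbb R^n_+$ it says that the $i$th component of $F$ is nonpositive at feasible points whose $i$th coordinate is zero.

**Theorem 3.6.** *Let Assumption 3.1 hold, and let $\{x_k\}$ be generated by Algorithm 1.*

(a) *If $-F$ points into $\Omega$, then*

$$\inf_\Omega\|F\|=0\iff\liminf_{k\to\infty}\|F_k\|=0\iff\lim_{N\to\infty}\frac1N\sum_{k<N}\|F_k\|^2=0 .$$

(b) *For any $\Omega$, (1.3) holds if*

$$\inf_{u\in\mathbb R^n}\big\{\operatorname{dist}(u,\Omega)+(1+\|u\|)\|F(u)\|\big\}=0. \tag{3.8}$$

*If $F$ is affine, (1.3) holds if and only if $\inf_\Omega\|F\|=0$.*

(c) *For any $\Omega$, if $B_m/m\to0$ for some $u_0\in\Omega$, then $A_N/N\to0$. If $F$ is Lipschitz, then conversely $A_N/N\to0$ implies $B_m/m\to0$ for every $u_0\in\Omega$.*

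(d) *If $\Omega=\mathbb R^n$ and $\inf\|F\|>0$, then $-x_N/\tau_N$ converges to the element $g^*$ of least norm in the closure of $F(\mathbb R^n)$.*

*Proof.* Part (c) follows from (3.6), on dividing by $N$ and letting first $N\to\infty$ and then $\varepsilon\to0$, and from (3.7).

(a) The vector $\nu=v_j-u_{j+1}$ is normal to $\Omega$ at $u_{j+1}$. Using $u_j\in\Omega$, monotonicity and the hypothesis in turn, we get

$$\|\nu\|^2\le\nu^T(v_j-u_j)=-\nu^TF(v_j)\le-\nu^TF(u_{j+1})\le0 .$$

Thus $u_{j+1}=v_j$ and $g_j=F(u_{j+1})$. Monotonicity also gives $(F(u_j)-g_j)^Tg_j\ge0$, so $\|g_j\|\le\|F(u_j)\|$. Consequently

$$\|g_j\|\le\|F(u_0)\|\quad\text{for all }j. \tag{3.9}$$

By (3.6),

$$\limsup_{N\to\infty}\frac{A_N}{N}\le2\varepsilon^2+\frac{C_\varepsilon}{\sigma}\|F(u_0)\|^2 .$$

If $\inf_\Omega\|F\|=0$, take the infimum over $u_0\in\Omega$ and then let $\varepsilon\to0$. This gives $A_N/N\to0$. That limit implies (1.3), and (1.3) implies $\inf_\Omega\|F\|=0$ because $x_k\in\Omega$.

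(b) Suppose that (1.3) fails. Then $\|F_k\|\ge\varepsilon>0$ for all $k$. By Lemma 3.3, $t_k\ge t_*:=c_\varepsilon\varepsilon$ and $\|f_k\|\ge\sigma\|s_k\|\ge\sigma t_*$. For $u\in\mathbb R^n$, put $p=P_\Omega[u]$, $\Delta=\|u-p\|$ and $\delta=\|F(u)\|$. Monotonicity gives

$$f_k^T(p-z_k)\le\|f_k\|\Delta+F(u)^T(u-z_k)\le\|f_k\|\Delta+\delta\big(\Delta+\|x_k-p\|+\|s_k\|\big).$$

Hence (2.2) yields

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-t_k(t_k-2E_k),\qquad E_k=\Delta+\frac\delta\sigma+\frac{\delta(\Delta+\|x_k-p\|)}{\sigma t_*}.$$

Since $\|x_0-p\|\le\|x_0\|+\|u\|$, condition (3.8) lets us choose $u$ with $E_0\le t_*/4$. By induction, $E_k\le E_0$ and $\|x_k-p\|^2$ decreases by at least $t_*^2/2$ at every step. This is impossible.

Now let $F$ be affine with $\inf_\Omega\|F\|=0$. The range of $F$ is closed, so $Z=F^{-1}(0)$ is nonempty, and $\operatorname{dist}(x,Z)\le C\|F(x)\|$ for some $C$. Thus $Z$ contains points arbitrarily close to $\Omega$, and (3.8) holds. The converse is again immediate from $x_k\in\Omega$.

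(d) Pazy's theorem [11] states that if $J$ is a nonexpansive map of a Hilbert space into itself, then the closure of the range of $I-J$ is convex and $-J^ju_0/j$ converges to its element of least norm. For $J=(I+F)^{-1}$, the range of $I-J$ is $F(\mathbb R^n)$. Hence $-u(\tau)/\tau\to g^*$.

By (3.3) with $\varepsilon=\inf\|F\|$, we have $\tau_N\ge c_\varepsilon N$. By (3.9) and (3.6), $B_m=O(m)$ and $A_N=O(N)$. Then (3.4) and (3.5) give $\|x_N-u(\tau_N)\|=O(\sqrt N)=o(\tau_N)$, which proves the claim. □

For Lipschitz $F$, part (c) shows that whether the mean square residual vanishes depends only on $F$ and $\Omega$. The starting point and the parameters play no role. The weight in (3.8) is the one used by Cerami [3] in critical point theory.

**Remark 3.7.** The known conclusion for solvable problems is retained. Suppose that $\Omega^*\ne\emptyset$, $M<\infty$, and $F$ is monotone and merely continuous. By (2.2), $\|x_k-p\|$ is nonincreasing for each $p\in\Omega^*$, and $t_k\to0$. All trial points then lie in a fixed ball, and Lemma 3.3 needs uniform continuity only on that ball. Hence $F_k\to0$. A cluster point of $\{x_k\}$ is therefore a solution, and the whole sequence converges to it.

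Lemma 3.4 also applies to the method of [6] as published.

**Corollary 3.8.** *Let $F$ be monotone and $L$-Lipschitz, and let $\Omega=\mathbb R^n$. Run the method with $M=\infty$ and the line search (2.1), stopping when $\|F_k\|\le\varepsilon$ or $\|F(z_k)\|\le\varepsilon$. It stops for every $\varepsilon>0$ if and only if $\inf\|F\|=0$.*

*Proof.* Necessity is clear. Suppose that $\inf\|F\|=0$ and that $\|F_k\|,\|f_k\|>\varepsilon$ for all $k$. From (2.1), $\sigma\|s_k\|^2\le t_k\le\|s_k\|$, so $\|s_k\|\le1/\sigma$. If $\alpha_k=1$, then $\|s_k\|\ge\kappa\varepsilon$. Otherwise, rejection of $s'=s_k/\rho$ and (3.1) give

$$\frac{\kappa\|F_k\|}{D}\le\big(L+\sigma\|F(x_k+s')\|\big)\|s'\|\le\Big(\frac{L+L/\rho}{\varepsilon}+\sigma\Big)\|F_k\|\,\|s'\|.$$

Hence $t_k\ge t_*$ for some $t_*>0$. Since $\theta_k\le t_k/\varepsilon$, (3.4) and (3.9) imply

$$\frac34t_*\sum_{k<N}t_k\le\|x_0-u_0\|^2+2\|F(u_0)\|\Big(1+\frac2{\sigma\varepsilon}\Big)\sum_{k<N}t_k .$$

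Choosing $u_0$ with $\|F(u_0)\|$ small enough shows that $\sum_k t_k<\infty$, a contradiction. □

## 4. Convergence rate

For Lipschitz maps, any feasible point can take the place of a solution in the rate estimates.

**Theorem 4.1.** *Let $F$ be monotone and $L$-Lipschitz, and let $\{x_k\}$ be generated by Algorithm 1. There is $C$, depending only on $L$ and the parameters, with the following property. If $u\in\Omega$ satisfies $\|u-x_0\|\le R$ and $\|F(u)\|\le\delta$, then for all $N\ge1$,*

$$\min_{k<N}\|F_k\|^2\le C\Big(\frac{R^2}{N}+R\delta+\delta^2\Big). \tag{4.1}$$

*If in addition $-F$ points into $\Omega$, then*

$$\frac1N\sum_{k<N}\|F_k\|^2\le C\Big(\frac{R^2}{N}+\delta^2\Big). \tag{4.2}$$

*Proof.* Inequality (4.2) follows from (3.6) with $\varepsilon=0$ and $u_0=u$, together with (3.9).

For (4.1), use (2.2) with $p=u$, monotonicity and (3.2) to get

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-t_k^2+\frac{2\delta}{\sigma}\big(\|x_k-u\|+t_k\big).$$

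Let $t=\min_{k<N}t_k$, and suppose that $t\ge8\delta/\sigma$ and $t^2\ge8R\delta/\sigma$. By induction, for $k<N$ we have $\|x_k-u\|\le R$, and the squared distance decreases by at least $t_k^2/2$. Thus $Nt^2\le2R^2$. In every case, therefore,

$$t^2\le\max\{2R^2/N,\ 8R\delta/\sigma,\ 64\delta^2/\sigma^2\}.$$

Finally, $\min_{k<N}\|F_k\|\le t/c_0$ by Lemma 3.3. □

## 5. Sharpness of the results

We first show that $\inf_\Omega\|F\|=0$ does not imply (1.3) for general constraints, and that the weight in (3.8) has the best possible order.

**Example 5.1.** *Let $\omega:[0,\infty)\to[1,\infty)$ be nondecreasing with $\omega(r)/r\to0$ as $r\to\infty$. There are a half-space $\Omega\subset\mathbb R^3$, a point $x_0\in\Omega$ and a monotone $1$-Lipschitz map $F$ such that $\inf_{u\in\Omega}\omega(\|u\|)\|F(u)\|=0$, while Algorithm 1 has $\|F_k\|=1$ for all $k$.*

*Proof.* Let $e=(0,0,1)^T$, $\Omega=\{x:e^Tx\ge3\}$ and $x_0=3e$. For $j\ge1$ put $\gamma_j=2^{-j}$ and

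$$\nu_j=(\cos\gamma_j,\sin\gamma_j,0)^T,\qquad b_j=\eta_j\Big(-\sin\frac{\gamma_j}2,\cos\frac{\gamma_j}2,0\Big)^T,\qquad r_j=\frac{3}{\eta_j\sin(\gamma_j/2)}.$$

Starting from $\eta_0=1$, choose $\eta_j\in(0,\eta_{j-1}/2]$ so small that $\omega(r_j+4)\eta_j\le1/j$. This is possible because $\omega(r)=o(r)$. Let $Q$ be the closed convex hull of $e$ and all the $b_j$. The map $F=P_Q$ is monotone and $1$-Lipschitz.

We have $\nu_j^Tb_i=\eta_i\sin(\gamma_j-\gamma_i/2)$. This is nonpositive for $i<j$. For $i>j$ it is at most $2\eta_i\sin(\gamma_j/2)\le\nu_j^Tb_j$. Also $(r_j\nu_j+3e)^T(e-b_j)=0$. Hence $r_j\nu_j+3e$ is normal to $Q$ at $b_j$. The point $p_j=b_j+r_j\nu_j+3e$ therefore lies in $\Omega$ and satisfies $F(p_j)=b_j$ and $\omega(\|p_j\|)\|F(p_j)\|\le1/j$.

On the other hand, $F(re)=e$ for $r\ge1$. By induction, $q_k=0$, $z_k=(3-\alpha_k\lambda_k)e$ and $x_{k+1}=P_\Omega[z_k]=x_0$. Thus $F_k=e$ for all $k$. □

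Next we show that no method with dimension-free cost can avoid the term $R\delta$ in (4.1). Let $\mathcal P_n(L,R,\delta)$ be the class of triples $(F,\Omega,x_0)$ in which $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$, $\Omega$ is closed and convex, $x_0\in\Omega$, and some $u\in\Omega$ satisfies $\|u-x_0\|\le R$ and $\|F(u)\|\le\delta$. A method knows $\Omega,x_0,L,R,\delta$ and may evaluate $F$ anywhere. It *reaches* $\varepsilon$ if it returns $x\in\Omega$ with $\|F(x)\|\le\varepsilon$.

**Theorem 5.2.** *Let $n\ge2$ and $0<\delta\le LR/4$, and put $\varepsilon_*=2\sqrt{LR\delta}$. The following hold on the class $\mathcal P_n(L,R,\delta)$.*

(a) *If $\varepsilon>\varepsilon_*+2\delta$, a relaxed form of (1.2) reaches $\varepsilon$ with a number of evaluations at most*

$$1+11\Big(\frac{LR}{\varepsilon-\varepsilon_*-2\delta}\Big)^2 .$$

(b) *Let $0<\varepsilon<\varepsilon_*-2\delta$. If a deterministic or randomized method uses at most $N$ evaluations and reaches $\varepsilon$ with probability at least $1/2$ on every problem in the class, then*

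$$N+1\ge\frac12\Big(\frac{\varepsilon_*-2\delta}{\varepsilon}\Big)^{n-1}.$$

*This holds even if $\Omega$ is a fixed hyperplane.*

(c) *If $\delta<\varepsilon\le\varepsilon_*+2\delta$, a deterministic method reaches $\varepsilon$ with a number of evaluations at most*

$$19\Big(\frac{LR}{\delta}\Big)^2\log\Big(\frac{4LR}{\varepsilon-\delta}\Big)\Big(1+\frac{8\varepsilon_*}{\varepsilon-\delta}\Big)^n .$$

*Proof.* Put $\mu=\delta/R\le L/4$, and note that $4\delta\le\varepsilon_*\le LR$.

(a) Define $\gamma\in(0,1)$ by $(1-\gamma)\varepsilon=\varepsilon_*+2\delta$. With $\theta_k$ as in (1.2), use the extragradient trial point [7] and a shortened projection step:

$$z_k=x_k-\frac{F_k}{2L},\qquad x_{k+1}=P_\Omega[x_k-\gamma\theta_kf_k].$$

Write $r=\|F_k\|$ and $\Gamma=f_k^T(x_k-z_k)$. Since $\|f_k-F_k\|\le r/2$, we have $f_k^TF_k\ge r^2/2$, and the angle between $f_k$ and $F_k$ is at most $\pi/6$. Therefore

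$$\Gamma\ge\frac{r^2}{4L},\qquad\theta_k\Gamma=t_k^2\ge\frac{3r^2}{16L^2}.$$

Suppose that $r>\varepsilon$ and $\|x_k-u\|\le R$. By monotonicity,

$$f_k^T(u-z_k)\le\delta\Big(R+\frac r{2L}\Big)=\frac{\varepsilon_*^2+2\delta r}{4L}\le\frac{(1-\gamma)r^2}{4L}\le(1-\gamma)\Gamma .$$

It follows that

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-\gamma(2-\gamma)\theta_k\Gamma+2\gamma\theta_kf_k^T(u-z_k)\le\|x_k-u\|^2-\frac{3\gamma^2\varepsilon^2}{16L^2}.$$

So at most $16L^2R^2/(3\gamma^2\varepsilon^2)$ iterations occur before $\|F_k\|\le\varepsilon$. Each uses two evaluations, the final test uses one, and $\gamma\varepsilon=\varepsilon-\varepsilon_*-2\delta$.

(b) We embed the hidden-ball argument of Lipschitz global optimization [9] in a monotone map. Write $x=(\xi,\zeta)\in\mathbb R^{n-1}\times\mathbb R$, and take $\Omega=\{\zeta=0\}$ and $x_0=0$. Put

$$\ell=L-2\mu,\qquad a=2\sqrt{\mu\ell},\qquad r=\frac{R\varepsilon}{\varepsilon_*-2\delta}.$$

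For $b\in\mathbb R^{n-1}$ with $\|b\|\le R$, define

$$F^b(\xi,\zeta)=\big(\mu\xi,\ \ell\zeta+a\min\{\|\xi-b\|,r\}\big).$$

For two points $x,x'$, let $X=\|\xi-\xi'\|$ and $Y=|\zeta-\zeta'|$. Then

$$(F^b(x)-F^b(x'))^T(x-x')\ge\mu X^2+\ell Y^2-aXY=(\sqrt\mu X-\sqrt\ell\,Y)^2\ge0$$

and

$$\|F^b(x)-F^b(x')\|^2\le(\mu^2+\ell^2+a^2)(X^2+Y^2)\le L^2\|x-x'\|^2 .$$

Also $\|F^b(b,0)\|\le\delta$, so the problem belongs to the class. Moreover,

$$(aR)^2=\varepsilon_*^2-8\delta^2>(\varepsilon_*-2\delta)^2,$$

because $\varepsilon_*\ge4\delta$. Hence $ar>\varepsilon$.

Fix the random choices of the method, and answer its queries with the map $(\xi,\zeta)\mapsto(\mu\xi,\ell\zeta+ar)$. Its queries and its output form a list of at most $N+1$ points that does not depend on $b$. Suppose that $\|\xi-b\|\ge r$ at all these points. Then the run on $F^b$ is identical, and its output is either infeasible or has residual at least $ar>\varepsilon$. For $b$ uniformly distributed in the ball of radius $R$, the probability of success is thus at most $(N+1)(r/R)^{n-1}$. Averaging over the random choices of the method proves the bound.

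(c) The map $G=F+L(I-P_\Omega)$ is monotone and $2L$-Lipschitz, and it equals $F$ on $\Omega$. Since $u\in\Omega$,

$$(G(x)-G(u))^T(x-u)\ge L\operatorname{dist}(x,\Omega)^2 . \tag{5.1}$$

For $c\in\mathbb R^n$, let $x^c$ be the unique zero of $H_c(x)=G(x)+\mu(x-c)$. Then $u=x^{c^*}$ for $c^*=u+F(u)/\mu$, and $\|c^*-x_0\|\le2R$.

Put $h=R(\varepsilon-\delta)/(2\varepsilon_*)\le R$. The ball of radius $2R$ about $x_0$ has an $h$-net with at most $(1+4R/h)^n$ points. Let $c$ be a net point within $h$ of $c^*$. Then

$$G(x^c)-G(u)+\mu(x^c-u)=\mu(c-c^*).$$

The vectors $G(x^c)-G(u)$ and $\mu(x^c-u)$ have nonnegative inner product, and their sum has norm at most $\mu h$. Hence

$$\|G(x^c)-G(u)\|\le\mu h,\qquad\|x^c-u\|\le h,\qquad(G(x^c)-G(u))^T(x^c-u)\le\frac{\mu h^2}{4}.$$

By (5.1), $\operatorname{dist}(x^c,\Omega)\le\frac h2\sqrt{\mu/L}$. Therefore

$$\|F(P_\Omega[x^c])\|\le\|G(x^c)\|+2L\operatorname{dist}(x^c,\Omega)\le\delta+2h\sqrt{L\mu}=\delta+\frac{\varepsilon-\delta}2 .$$

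It now suffices to approximate $x^c$ within $(\varepsilon-\delta)/(2L)$ and project onto $\Omega$. The map $H_c$ is $\mu$-strongly monotone and $3L$-Lipschitz. So $x\mapsto x-\frac{\mu}{9L^2}H_c(x)$ is a contraction with factor $(1-\mu^2/(9L^2))^{1/2}$. As $\|x_0-x^c\|\le2R$, it is enough to take

$$\Big\lceil18\Big(\frac{LR}{\delta}\Big)^2\log\frac{4LR}{\varepsilon-\delta}\Big\rceil$$

steps from $x_0$. The method does this for every net point, evaluates $F$ at each projected result, and returns the best one. □

For fixed $L,R,\delta$ and $2\delta\le\varepsilon<\varepsilon_*-2\delta$, parts (b) and (c) determine the base of the exponential cost up to an absolute factor. As $n\to\infty$, the $n$th root of the optimal number of evaluations has all its limit points between $\varepsilon_*/(2\varepsilon)$ and $17\varepsilon_*/\varepsilon$.

## 6. Conclusion

A Perry-type projection method can make the residual small even when no solution exists. For uniformly continuous monotone maps, the condition $\inf_\Omega\|F\|=0$ is necessary and sufficient for (1.3) when $\Omega=\mathbb R^n$, when $-F$ points into $\Omega$, or when $F$ is affine. Under general constraints it is not sufficient, but the weighted condition (3.8) is. For Lipschitz problems, the residuals reachable at dimension-free cost end at $2\sqrt{LR\delta}$, up to $\pm2\delta$.

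The results are theoretical, and we report no numerical experiments. For unsolvable problems, we have not decided whether $F_k\to0$ along the whole sequence in Theorem 3.6(a), nor whether uniform continuity can be weakened there.

## References

[1] H.H. Bauschke, P.L. Combettes and S. Reich, The asymptotic behavior of the composition of two resolvents. *Nonlinear Anal.* **60** (2005) 283–301.

[2] R.E. Bruck and S. Reich, Nonexpansive projections and resolvents of accretive operators in Banach spaces. *Houston J. Math.* **3** (1977) 459–470.

[3] G. Cerami, Un criterio di esistenza per i punti critici su varietà illimitate. *Istit. Lombardo Accad. Sci. Lett. Rend. A* **112** (1978) 332–336.

[4] K. Hamiss, M. Alshahrani and M.N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. Preprint arXiv:2605.15570 (2026).

[5] Y. Kobayashi, Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan* **27** (1975) 640–665.

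[6] M. Koorapetse, P. Kaelo and S. Kooepile-Reikeletseng, A modified Perry-type derivative-free projection method for solving large-scale nonlinear monotone equations. *RAIRO-Oper. Res.* **55** (2021) 2615–2629.

[7] G.M. Korpelevich, The extragradient method for finding saddle points and other problems. *Ekonom. Mat. Metody* **12** (1976) 747–756.

[8] G.J. Minty, Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** (1962) 341–346.

[9] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York (1983).

[10] J. Park and E.K. Ryu, Accelerated infeasibility detection of constrained optimization and fixed-point iterations. In: *Proceedings of the 40th International Conference on Machine Learning* (2023).

[11] A. Pazy, Asymptotic behavior of contractions in Hilbert space. *Israel J. Math.* **9** (1971) 235–240.

[12] A. Perry, A modified conjugate gradient algorithm. *Oper. Res.* **26** (1978) 1073–1078.

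[13] M.V. Solodov and B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations. In: *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, edited by M. Fukushima and L. Qi. Springer, Boston (1998) 355–369.

[14] M.V. Solodov and B.F. Svaiter, A hybrid projection-proximal point algorithm. *J. Convex Anal.* **6** (1999) 59–70.

[15] T. Yoon, S. Choudhury, E. Greenberg and N. Loizou, Polyak-type extragradient methods for monotone root-finding problems. Preprint arXiv:2609.26581 (2026).

[16] L. Zhang and W. Zhou, Spectral gradient projection method for solving nonlinear monotone equations. *J. Comput. Appl. Math.* **196** (2006) 478–484.
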